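\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Rb}{R_{\mathrm b}}

\begin{document}

\title{Exact Rates for Stable Source Coding:\\ When a Single Hamming Ball Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear regime of stable source coding, source sequences within distance $nd_1$ must receive codewords within Hamming distance $nd_2$. The crudest way to ensure this is to keep all codewords in one Hamming ball of diameter $nd_2$. We prove that, for finite-alphabet i.i.d.\ sources, this scheme has exactly the minimum rate under either of two explicit conditions. For lossless coding of a binary source, one condition is a single-letter inequality and the other holds whenever $d_2\le d_1/800$, which is best possible up to the constant. The converse also applies to lossy coding and to coding with decoder side information. For the fair binary source with Hamming distortion $0<\Delta<1/2$, the ball is optimal for every $d_2$ if and only if $d_1\ge 1-2\Delta$.
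\end{abstract}

\section{Introduction}

Binning and vector quantization attach unrelated labels to neighboring source sequences, whereas learned compressors tend to vary slowly with their input (see, e.g., \cite{BWB}). To measure what such regularity costs, Wen and Gohari \cite{WG} call an encoder $f_n:\mathcal X^n\to\{0,1\}^{\lfloor nR\rfloor}$ \emph{$(D_n,D_n')$-stable} if every pair of source sequences satisfies
\begin{equation}\label{eq:stable}
d_I(x^n,\tilde x^n)\le D_n\implies d_H\bigl(f_n(x^n),f_n(\tilde x^n)\bigr)\le D_n' .
\end{equation}
They ask for the minimum rate of a stable lossless code. For binary sources with $D_n\approx nd_1$ and $D_n'\approx nd_2$, they obtain two lower bounds by comparing the degrees and the clique numbers of two graphs, and they leave the minimum rate open.

Any code becomes stable if its messages are relabeled by points of one Hamming ball of diameter $D_n'$. We call the result a \emph{ball code}. It looks wasteful, because it keeps all pairs of codewords close, while for small $d_1$ condition \eqref{eq:stable} concerns an exponentially small fraction of the pairs. The image of a stable encoder may have diameter far above $D_n'$, so Kleitman's diameter theorem \cite{Kleitman} does not apply to it. We show that, on a large set of parameters, the \emph{entropy} of the codeword nevertheless obeys Kleitman's bound. On that set ball codes are optimal.

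A related constraint appears in the smooth compression of Montanari and Mossel \cite{MM}, whose Lipschitz encoders reach the entropy for a dense set of i.i.d.\ sources. For those sources, stability costs nothing when $d_2/d_1$ is large enough. Polyanskiy \cite{Pol} studies the opposite requirement that distant inputs have distant outputs. Ahlswede and Alth\"ofer \cite{AA} prove an average-distance counterpart of Kleitman's theorem, in which all pairs count. To our knowledge, no exact rate above the Shannon limit was known on an open set of parameters, except in the trivial case where $d_1$ exceeds the normalized diameter of the typical set.

\smallskip
\noindent\textbf{Contributions.}
For finite-alphabet i.i.d.\ sources, we determine the minimum stable rate under either of two conditions (Theorem~\ref{thm:rate}). For lossless coding of a fair coin, the first condition covers, numerically, about four fifths of the triangle $0<d_2<d_1\le1$. The second covers $d_2\le d_1/800$ for every binary source. Both lie in the range $d_2<d_1$, where a lossless binary code must expand its input. We do not determine the lossless rate outside these conditions.

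The theorem also covers binning and quantization, the two constructions that motivated \cite{WG}. For quantization of a fair coin we find the exact value of $d_1$ from which ball codes are optimal for all $d_2$ (Theorem~\ref{thm:lossy}). From that value on, this gives the entire tradeoff between rate and $d_2$, down to the rate-distortion limit.

The proofs correlate the codeword with a vector $\xi$ of random signs, so that conditioning on $\xi$ and on $-\xi$ pushes the codeword in opposite directions. We then show that the two conditional laws of the \emph{source} remain close. Isoperimetry gives this under the first condition. Under the second, we show that the information in $\xi$ fades quickly when source letters are erased, and we turn this into a stronger transportation bound.

\smallskip
\noindent\textbf{Organization.}
Definitions are collected in Section~\ref{sec:prelim}, results in Section~\ref{sec:results}, and proofs in Section~\ref{sec:proofs}. Section~\ref{sec:num} compares the exact rate with earlier bounds, and Section~\ref{sec:future} describes what remains open.

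\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

The source $X^n$ is i.i.d.\ with a distribution $P_X$ of full support on a finite alphabet $\mathcal X$, $|\mathcal X|\ge2$. The distance $d_I$ is the sum over letters of a metric on $\mathcal X$. We scale this metric to have diameter one, so that $d_I\le d_H$. Put
\[
p\triangleq1-\max_xP_X(x),\qquad P_{\min}\triangleq\min_xP_X(x),\qquad K\triangleq p\log\frac1{P_{\min}} .
\]
Binary sources and uniform sources have $K\le H(X)$. Throughout, $\{D_n\}$ and $\{D_n'\}$ are any nonnegative sequences with
\[
D_n/n\to d_1\in(0,2p],\qquad D_n'/n\to d_2>0 .
\]
As in \cite{WG}, larger $d_1$ is omitted because it constrains all pairs of typical sequences.

We consider four coding problems. In each, the encoder sees only $X^n$, and $I$ denotes the optimal rate without the stability constraint:
\begin{itemize}
\item lossless coding with vanishing error probability, where $I=H(X)$;
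\item the same with finite-alphabet, jointly i.i.d.\ side information at the decoder, where $I$ is the Slepian--Wolf rate;
\item lossy coding with a bounded per-letter distortion and asymptotic expected distortion at most $\Delta$, where $I$ is the rate-distortion function;
\item the same with decoder side information, where $I$ is the Wyner--Ziv function.
\end{itemize}
We assume $0<I<\infty$. The infimum of the rates achievable by encoders satisfying \eqref{eq:stable} is denoted by $R^*$.

\subsection{Notations}

We write $\log$ for the binary logarithm, $h$ for the binary entropy function, $\mu\triangleq P_X^n$, and $m\triangleq\lfloor nR\rfloor$. The abbreviation w.h.p.\ means with probability $1-o(1)$. We fix strongly typical sets $\mathcal T_n$ whose tolerance tends to zero and for which $\mu(\mathcal T_n)\to1$.

A ball of radius $\lfloor D_n'/2\rfloor$ in $\{0,1\}^m$ has $2^{n\Psi(d_2,R)+o(n)}$ points, where
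\[
\Psi(d_2,R)\triangleq R\,h(q),\qquad q=q(R)\triangleq\min\Bigl\{\frac{d_2}{2R},\frac12\Bigr\}.
\]
As a function of $R$, $\Psi$ is continuous and increases strictly from $0$ to $\infty$. The \emph{ball rate} $\Rb$ is the solution of
\[
\Psi(d_2,\Rb)=I .
\]

For $0\le\delta\le u\le\frac12$, let
\[
J(u,\delta)\triangleq h(u)-\tfrac12h(u+\delta)-\tfrac12h(u-\delta).
\]
Let $W$ be the Wasserstein distance induced by the metric on $\mathcal X$, and define
\[
\Sigma(d)\triangleq\min\Bigl\{\tfrac12\E\bigl[\KL(Q\|P_X)+\KL(Q'\|P_X)\bigr]:\ \E Q=\E Q'=P_X,\ \E W(Q,Q')\ge d\Bigr\}.
\]
Here $(Q,Q')$ is a random pair of distributions on $\mathcal X$, and $\min\emptyset=\infty$. For a binary source and $d\le2p$,
\begin{equation}\label{eq:binary}
\Sigma(d)=J(p,d/2).
\end{equation}
Indeed, let $P_X(1)=p$. Jensen's inequality, applied to the larger and to the smaller of $Q(1),Q'(1)$, gives the lower bound. The pair $p\pm d/2$ in random order attains it.

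\section{Converse bounds and exact rates}\label{sec:results}

\begin{theorem}[Exact rate]\label{thm:rate}
In each of the four problems, $R^*\le\Rb$. Moreover, $R^*=\Rb$ if either
\begin{itemize}
\item[(i)] $\Rb\,J(q,q)<\Sigma(d_1)$, where $q=q(\Rb)$; or
\item[(ii)] $\displaystyle d_2\le\frac{I}{800K}\,d_1$.
\end{itemize}
In particular, for lossless coding of a Bernoulli$(p)$ source with $p\le\frac12$, we have $R^*=\Rb$ whenever $d_2\le d_1/800$ or
\begin{equation}\label{eq:explicit}
\Rb\,h(2q)>h\Bigl(p+\frac{d_1}2\Bigr)+h\Bigl(p-\frac{d_1}2\Bigr).
\end{equation}
\end{theorem}

In these regions the minimum rate does not depend on $d_1$. For binary lossless coding, $1/800$ cannot be replaced by a constant larger than one: if $d_1<d_2<2p$, the identity map is stable for large $n$ and has rate $1<\Rb$. The next result exhibits a case in which condition (i) gives the exact threshold.

\begin{theorem}[Sharp threshold for stable quantization]\label{thm:lossy}
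Consider lossy coding of a Bernoulli$(1/2)$ source with Hamming distortion $0<\Delta<\frac12$ and no side information, so that $I=1-h(\Delta)$. Then $R^*=\Rb$ for every $d_2>0$ if and only if $d_1\ge1-2\Delta$.
\end{theorem}

The converse parts follow from a statement that involves no decoder.

\begin{theorem}[Entropy of a stable encoder]\label{thm:entropy}
Let $\{f_n\}$ be $(D_n,D_n')$-stable encoders of rate $R$, and let $q=q(R)$. Suppose that either
\begin{itemize}
\item[(A)] $R\,J(q,q)<\Sigma(d_1)$; or
\item[(B)] $d_1\log\frac{1-q}{q}\ge1500K$.
\end{itemize}
Then $\limsup_{n\to\infty}\frac1nH(f_n(X^n))\le\Psi(d_2,R)$.
\end{theorem}

Part (A) is a limiting case of a bound that holds for all $(d_1,d_2)$.

\begin{proposition}[Isoperimetric bound]\label{prop:iso}
If $(D_n,D_n')$-stable encoders of rate $R$ satisfy $\limsup\frac1nH(f_n(X^n))\ge R\,h(u)$ for some $u\in(\frac{d_2}{2R},\frac12]$, then
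\[
\Sigma(d_1)\le R\,J\Bigl(u,\frac{d_2}{2R}\Bigr).
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Reduction to the entropy bound}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
If $R>\Rb$, a ball of radius $\lfloor D_n'/2\rfloor$ has room for all messages of an unconstrained code of rate slightly above $I$. Hence $R^*\le\Rb$.

In each of the four problems, the standard converse proof \cite{EK} bounds the entropy of the message and gives
\begin{equation}\label{eq:shannon}
\liminf_{n\to\infty}\tfrac1nH(f_n(X^n))\ge I .
\end{equation}
By Theorem~\ref{thm:entropy}, no $R<\Rb$ that satisfies (A) or (B) is achievable. Padding with zeros preserves stability, so it is enough to exclude rates just below $\Rb$. By continuity, it is therefore enough that (A) or (B) hold strictly at $\Rb$.

Condition (i) is (A) at $\Rb$. For binary lossless coding it becomes \eqref{eq:explicit} by \eqref{eq:binary}. Under (ii), the inequality $d_1\le2p\le2K$ gives $d_2<I\le\Rb$, so $q<\frac12$ and $h(q)/q=2I/d_2$. Thus
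\[
\log\frac{1-q}q=\frac{h(q)}q+\frac{\log(1-q)}q\ge\frac{1600K}{d_1}-2>\frac{1500K}{d_1}.\qedhere
\]
\end{proof}

In Sections~\ref{sec:signs}--\ref{sec:hyper} and in the appendix, $H,h,J,\KL,\Sigma,\Psi$ and $K$ are measured in nats. This multiplies both sides of the inequalities in Theorem~\ref{thm:entropy} and Proposition~\ref{prop:iso} by the same constant, with $\ln$ replacing $\log$ in (B).

\subsection{Codewords and random signs}\label{sec:signs}

Let $Y$ be a random vector in $\{0,1\}^m$. Put
\[
\pi_j\triangleq\Pr[Y_j=1|Y^{j-1}],\qquad u_j\triangleq\min\{\pi_j,1-\pi_j\}.
\]
A \emph{tilt} is a sequence of functions $\delta_j=\delta_j(Y^{j-1})\in[0,u_j]$. Given a tilt, define
\[
\phi_j(Y)\triangleq\delta_j\frac{Y_j-\pi_j}{\pi_j(1-\pi_j)},\qquad
L_\zeta(Y)\triangleq\prod_{j=1}^m\bigl(1+\zeta_j\phi_j(Y)\bigr)\quad(\zeta\in\{\pm1\}^m),
\]
with $\phi_j=0$ when $u_j=0$. Then $|\phi_j|\le1$ and $\E[\phi_j|Y^{j-1}]=0$, so $\E L_\zeta(Y)=1$ for each $\zeta$.

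Given $Y$, use fresh randomness to draw independent signs $\xi_j$ with means $\phi_j(Y)$. Since $\Pr[\xi=\zeta|Y]=2^{-m}L_\zeta(Y)$, the vector $\xi$ is uniform on $\{\pm1\}^m$, and
\begin{equation}\label{eq:posterior}
\Pr[Y=y|\xi=\zeta]=L_\zeta(y)P_Y(y).
\end{equation}
Conditioned on $(Y^{j-1},\xi^{j-1})$, the sign $\xi_j$ is fair. Conditioned also on $\xi_j$, the bit $Y_j$ has mean $\pi_j+\xi_j\delta_j$. It follows that
\begin{equation}\label{eq:mart}
-\ln P_Y(Y)\simeq\sum_jh(u_j),\qquad
\langle\xi,Y\rangle\simeq\sum_j\delta_j,\qquad
\ln L_\xi(Y)\simeq\sum_jJ(u_j,\delta_j).
\end{equation}
Here $\simeq$ means that the difference has mean zero and variance $O(m)$, with an absolute constant. Indeed, each difference is a martingale, and its increments have bounded second moments because $t\ln^2t$ is bounded on $(0,2]$.

We will also use the blowing-up lemma \cite{Marton}: if $Z^n$ has independent letters and $t>0$, then
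\begin{equation}\label{eq:blow}
\Pr\Bigl[d_H(Z^n,\mathcal A)>\sqrt{\tfrac n2\ln\tfrac1{\Pr[Z^n\in\mathcal A]}}+t\Bigr]\le e^{-2t^2/n}.
\end{equation}

\subsection{An isoperimetric converse bound}

We first find two large sets of codewords that are far apart. The following single-letter fact, proved in the appendix, selects the tilt.

\begin{lemma}\label{lem:single}
Let $0<\delta<u\le\frac12$, and let $U$ take finitely many values in $[0,\frac12]$ with $\E h(U)\ge h(u)$. There is a function $g$ with $0\le g(v)\le v$, $\E g(U)=\delta$ and $\E J(U,g(U))\le J(u,\delta)$.
\end{lemma}

\begin{lemma}[Two distant sets of codewords]\label{lem:two}
Fix $0<\delta<u<\frac12$ and $\epsilon>0$. For all large $m$, if $Y\in\{0,1\}^m$ satisfies $\max_yP_Y(y)\le e^{-mh(u)}$, then there are sets $\mathcal B^+,\mathcal B^-$ with
\[
P_Y(\mathcal B^\pm)\ge e^{-m(J(u,\delta)+\epsilon)},\qquad d_H(\mathcal B^+,\mathcal B^-)\ge2m(\delta-\epsilon).
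\]
\end{lemma}

This lemma is a close relative of the isoperimetric results of Wu, Barnes and \"Ozg\"ur \cite{WBO,BWO} on the intersection of a set with a random ball. Bai, Wu and \"Ozg\"ur \cite{Bai} derive the spherical version from a coupling with bounded information density, and the proof below follows that strategy.

\begin{proof}
Choose $u'\in(\delta,u)$ with $J(u',\delta)<J(u,\delta)+\epsilon/2$. Choose $0<\eta<\epsilon/8$ with $h(u)-2\eta\ge h(u')$. Round each $u_j$ down to a point $\bar u_j$ of a finite grid, so fine that rounding changes $h(\cdot)$ and $J(\cdot,t)$ by at most $\eta$, uniformly in $t\le\bar u_j$. Let $\hat\sigma$ be the empirical distribution of $\bar u_1,\dots,\bar u_m$. By \eqref{eq:mart}, w.h.p.\ the mean of $h$ under $\hat\sigma$ is at least $h(u')$.

The distributions on the grid are covered by $M=M(\eta)$ sets of $\ell_1$-diameter $\eta$. Hence there is a deterministic $\sigma$, under which the mean of $h$ is at least $h(u')$, such that $\|\hat\sigma-\sigma\|_1\le\eta$ with probability at least $1/(2M)$. Apply Lemma~\ref{lem:single} to $U\sim\sigma$ and $u'$, and use the tilt $\delta_j=g(\bar u_j)$. By \eqref{eq:mart}, the event
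\[
\langle\xi,Y\rangle\ge m(\delta-2\eta),\qquad\ln L_\xi(Y)\le m\bigl(J(u',\delta)+3\eta\bigr)
\]
has probability at least $1/(3M)$.

Call $\zeta$ good if this event has probability at least $1/(6M)$ given $\xi=\zeta$. At least a fraction $1/(6M)$ of all sign vectors are good. For good $\zeta$, \eqref{eq:posterior} shows that $\mathcal B_\zeta\triangleq\{y:\langle\zeta,y\rangle\ge m(\delta-2\eta)\}$ satisfies
\[
P_Y(\mathcal B_\zeta)\ge\frac1{6M}e^{-m(J(u',\delta)+3\eta)}\ge e^{-m(J(u,\delta)+\epsilon)} .
\]
By \eqref{eq:blow}, there are good $\zeta,\zeta'$ with $d_H(\zeta,-\zeta')=o(m)$. For $y\in\mathcal B_\zeta$ and $y'\in\mathcal B_{\zeta'}$,
\[
d_H(y,y')\ge\langle\zeta,y-y'\rangle\ge2m(\delta-2\eta)-o(m).\qedhere
\]
\end{proof}

On the source side we use a standard type of isoperimetric estimate (cf.\ \cite{Marton,AZ}). Its proof is also in the appendix.

\begin{lemma}\label{lem:source}
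Suppose that, along a subsequence, nonempty sets $\mathcal A_n^\pm\subset\mathcal T_n$ satisfy $d_I(\mathcal A_n^+,\mathcal A_n^-)>D_n$. Along that subsequence,
\[
\liminf-\frac1{2n}\ln\bigl(\mu(\mathcal A_n^+)\mu(\mathcal A_n^-)\bigr)\ge\Sigma(d_1).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
Let $Y=f_n(X^n)$ and take $\frac{d_2}{2R}<\delta<u'<u''<u$. Let $\mathcal E_n$ be the set of $y$ with $P_Y(y)\le e^{-mh(u'')}$. Its complement has at most $e^{mh(u'')}$ elements, so
\[
H(Y)\le\ln2+mh(u'')+P_Y(\mathcal E_n)\,m\ln2 .
\]
Thus $\mathcal A_n\triangleq f_n^{-1}(\mathcal E_n)\cap\mathcal T_n$ has probability bounded away from zero along a subsequence. Given $X^n\in\mathcal A_n$, every value of $Y$ then has probability at most $e^{-mh(u')}$ for large $n$.

Apply Lemma~\ref{lem:two} to this conditional law, with $\epsilon<\delta-\frac{d_2}{2R}$. The sets $\mathcal B^\pm$ are more than $D_n'$ apart. By \eqref{eq:stable}, the sets $\mathcal A_n\cap f_n^{-1}(\mathcal B^\pm)$ are more than $D_n$ apart. Lemma~\ref{lem:source} gives $\Sigma(d_1)\le R(J(u',\delta)+\epsilon)$. Now let $\epsilon\to0$, $\delta\to\frac{d_2}{2R}$ and $u'\to u$.
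\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy} under (A)]
The claim is trivial if $q=\frac12$. If $q<\frac12$ and the claim fails, Proposition~\ref{prop:iso} applies to every $u$ slightly above $q$. Letting $u\downarrow q$ contradicts (A).
\end{proof}

\subsection{A hypercontractive converse bound}\label{sec:hyper}

For small radii, condition (A) requires $d_2=O(d_1^2)$. The reason is that $\xi$ carries about $nd_2$ nats, and a general conditioning with this much information can move about $n\sqrt{d_2}$ source letters. We show that conditioning on $\xi$ moves far fewer.

Put $\ell\triangleq\ln(1/P_{\min})$, so that $K=p\ell$. A \emph{$\theta$-pair} $(X^n,\tilde X^n)$ is obtained from $X^n\sim\mu$ by redrawing each letter from $P_X$, independently, with probability $\theta$. For all real functions $g,g'$,
\begin{equation}\label{eq:hyper}
\E[g(X^n)g'(\tilde X^n)]\le\|g\|_s\|g'\|_s,\qquad s=\frac2{1+\kappa},\quad\kappa=\frac\theta{5\ell},
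\end{equation}
where norms are taken under $\mu$. Indeed, Diaconis and Saloff-Coste \cite[Theorems 3.5 and A.1]{DSC}, together with duality and tensorization, give this with $\tanh(\alpha t)$ in place of $\kappa$. Here $e^{-t}=1-\theta$ and $\alpha=(1-2P_{\min})/\ln(1/P_{\min}-1)$, with $\alpha=\frac12$ when $P_{\min}=\frac12$. Since $\alpha\ge1/(4\ell)$, $t\ge\theta$ and $\ell\ge\ln2$, we have $\tanh(\alpha t)\ge\kappa$.

In particular, if $g,g'$ take values in $[0,1]$ and both have mean $b$, then
\begin{equation}\label{eq:expand}
2b-2\E[g(X^n)g'(\tilde X^n)]\ge2b(1-b^\kappa).
\end{equation}
We will also use $h(u)\le2u\ln(1/u)$ for $0<u\le\frac12$.

In the next two lemmas, $Y=f_n(X^n)$ for arbitrary encoders of rate $R$, the constants $\lambda,w>0$ are fixed, and the tilt satisfies, with probability one,
\begin{equation}\label{eq:tilt}
\delta_j\le\gamma(u_j),\qquad\sum_{j:\,\delta_j>0}u_j\le wn,\qquad\text{where }\gamma(u)\triangleq\min\Bigl\{u,\frac{h(u)}\lambda\Bigr\}.
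\end{equation}

\begin{lemma}[Erasures hide the signs]\label{lem:erase}
Let $S\subset\{1,\dots,n\}$ contain each index independently with probability $1-\theta$, independently of $(X^n,\xi)$. Let $\Lambda_S\triangleq P_{X_S|\xi}(X_S|\xi)/P_{X_S}(X_S)$. With $\kappa=\theta/(5\ell)$,
\[
\ln\E\Lambda_S\le wn\min\Bigl\{4,\frac9{(\kappa\lambda)^2}\Bigr\}.
\]
\end{lemma}

The second-moment calculation below resembles the proof of the spread lemma in \cite{MNSZ}.

\begin{proof}
Let $\tilde Y=f_n(\tilde X^n)$ for a $\theta$-pair, and put $\phi_V=\prod_{j\in V}\phi_j$ for $V\subset\{1,\dots,m\}$. Given $S$ and $\xi=\zeta$, the density of $X_S$ relative to its unconditional law is $\E[L_\zeta(Y)|S,X_S]$. Therefore
\begin{align*}
\E\Lambda_S&=2^{-m}\sum_\zeta\E\Bigl[\E[L_\zeta(Y)|S,X_S]^2\Bigr]
=2^{-m}\sum_\zeta\E\bigl[L_\zeta(Y)L_\zeta(\tilde Y)\bigr]\\
&=\sum_V\E\bigl[\phi_V(Y)\phi_V(\tilde Y)\bigr]\le\sum_V\bigl(\E|\phi_V|^s\bigr)^{1+\kappa},
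\end{align*}
where the last step is \eqref{eq:hyper}.

Write $|\phi_j|^s=a_j\psi_j$, where $a_j=\E[|\phi_j|^s\,|\,Y^{j-1}]$ and $\psi_j=1$ if $a_j=0$. Then $\E[\psi_j|Y^{j-1}]=1$, so $\prod_{j\in V}\psi_j$ is a probability density. Jensen's inequality for this density gives $(\E|\phi_V|^s)^{1+\kappa}\le\E\prod_{j\in V}\psi_ja_j^{1+\kappa}$. Summing over $V$,
\[
\E\Lambda_S\le\E\prod_j\bigl(1+\psi_ja_j^{1+\kappa}\bigr)\le\max_{y:\,P_Y(y)>0}\ \prod_j\bigl(1+a_j(y)^{1+\kappa}\bigr).
\]
The last step holds because the products of the ratios $(1+\psi_ja_j^{1+\kappa})/(1+a_j^{1+\kappa})$ form a martingale of mean one.

If $\delta_j=0$, then $a_j=0$. Otherwise $a_j=\delta_j^s\bigl(u_j^{1-s}+(1-u_j)^{1-s}\bigr)\le2\delta_j^su_j^{1-s}$, and so
\[
a_j^{1+\kappa}\le4\delta_j^2u_j^{\kappa-1}\le u_j\min\Bigl\{4,\frac{16\,u_j^\kappa\ln^2u_j}{\lambda^2}\Bigr\}\le u_j\min\Bigl\{4,\frac9{(\kappa\lambda)^2}\Bigr\}.
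\]
Here we used $u^\kappa\ln^2u\le4/(e\kappa)^2$. The lemma follows from \eqref{eq:tilt}.
\end{proof}

The idea of deriving a transportation bound from the decay of information under noise goes back to Otto and Villani \cite{OV}. We implement it by running Marton's coupling \cite{Marton} in a random order.

\begin{lemma}[Transportation bound]\label{lem:transport}
One can couple $(X^n,\xi)$ with a sequence $Z^n\sim\mu$ that is independent of $\xi$ so that, w.h.p.,
\[
d_H(X^n,Z^n)\le n\Bigl(92\sqrt{wK/\lambda}+4w+o(1)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $T_1,\dots,T_n$ be i.i.d.\ uniform on $[0,1]$ and independent of $(X^n,\xi)$. Reveal the letters of $X^n$ in decreasing order of $T_i$. Let $Q_i$ be the law of $X_i$ given $\xi$, $T^n$ and the letters revealed earlier. Draw $Z_i$ given $X_i$ from a maximal coupling of $Q_i$ and $P_X$. Given the past, $Z_i$ has law $P_X$, so $Z^n\sim\mu$ is independent of $\xi$. By Chebyshev's inequality for martingales, w.h.p.
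\[
d_H(X^n,Z^n)\le\sum_i\|Q_i-P_X\|_{\rm TV}+o(n).
\]
Put $e_i=\sum_x(\sqrt{Q_i(x)}-\sqrt{P_X(x)})^2$, and let $x_0$ be a most likely letter. The inequality $|a-b|\le2\sqrt b\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$ and Cauchy--Schwarz give
\begin{equation}\label{eq:tv}
\|Q_i-P_X\|_{\rm TV}\le\sum_{x\ne x_0}|Q_i(x)-P_X(x)|\le2\sqrt{pe_i}+e_i .
\end{equation}

Fix $\theta\in[0,1)$. The letters in $S=\{i:T_i>\theta\}$ are revealed first, so $\Lambda_S=\prod_{i\in S}Q_i(X_i)/P_X(X_i)$. Given the past, $\sqrt{P_X(X_i)/Q_i(X_i)}$ has mean $1-e_i/2\le\exp(-e_i/2)$. Hence
\[
\E\Bigl[\Lambda_S^{-1/2}\exp\Bigl(\tfrac12\sum_{i\in S}e_i\Bigr)\Bigr]\le1 .
\]
Two applications of Markov's inequality show that, w.h.p.,
\begin{equation}\label{eq:hell}
\sum_{i\in S}e_i\le\ln\Lambda_S+\sqrt n\le\ln\E\Lambda_S+2\sqrt n .
\end{equation}

Set $\theta_{-1}=0$ and $\theta_k=2^k\cdot5\ell/\lambda$ for $k\ge0$. Let layer $k$ consist of the indices with $\theta_{k-1}<T_i\le\theta_k$. Only layers with $\theta_{k-1}<1$ occur, and their number does not depend on $n$. W.h.p., layer $k$ has at most $n\theta_k+o(n)$ indices. By \eqref{eq:hell} and Lemma~\ref{lem:erase} with $\theta=\theta_{k-1}$, the sum of $e_i$ over this layer is w.h.p.\ at most $36\cdot4^{-k}wn+o(n)$. Taking $\theta=0$ also gives $\sum_ie_i\le4wn+o(n)$. Applying Cauchy--Schwarz to \eqref{eq:tv} within each layer, we obtain
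\[
\frac1nd_H(X^n,Z^n)\le\sum_{k\ge0}2\sqrt{p\,\theta_k\cdot36\cdot4^{-k}w}+4w+o(1)
=\frac{12\sqrt5}{1-2^{-1/2}}\sqrt{\frac{wK}\lambda}+4w+o(1).
\]
The numerical factor is less than $92$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy} under (B)]
Let $Y=f_n(X^n)$ and $\lambda=h'(q)=\ln\frac{1-q}q$. Condition (B) says that $\lambda>0$ and $K/\lambda\le d_1/1500$. In particular $q<\frac12$ and $d_2=2Rq$. Concavity of $h$ and the inequality $h(q)\ge q\lambda$ give
\begin{equation}\label{eq:tangent}
\gamma(u)\ge q+\frac{h(u)-h(q)}\lambda,\qquad0\le u\le\tfrac12 .
\end{equation}
We may assume $Rh(q)\le H(X)$, since otherwise there is nothing to prove. As $H(X)\le p\ell+p\le3K$, we then have $d_2\le6K/\lambda$.

We will construct two nearby source sequences whose codewords differ in at least $2\sum_j\E\gamma(u_j)-o(n)$ positions on average.

\smallskip
\noindent\textit{(i.) Heavy and light coordinates.}
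Put $\theta=d_1/(8p)\le\frac14$ and $\kappa=\theta/(5\ell)=d_1/(40K)$. Then $\kappa\lambda\ge4$. A $\theta$-pair differs at each letter with probability at most $2p\theta=d_1/4$.

Complementing and permuting codeword coordinates affects neither stability nor entropy. We may thus assume $b_j\triangleq\Pr[Y_j=1]\le\frac12$ for all $j$. Call $j$ \emph{heavy} if $b_j^\kappa\ge1/e$ and \emph{light} otherwise, and place the heavy coordinates first.

A $\theta$-pair is w.h.p.\ within distance $D_n$, so its codewords have expected distance at most $nd_2+o(n)$. By \eqref{eq:expand}, they differ at a light coordinate $j$ with probability at least $b_j$. Hence $\sum_{j\text{ light}}b_j\le nd_2+o(n)$. The set of source sequences whose codeword has at most $2nd_2$ ones in light coordinates therefore has probability at least $\frac12-o(1)$. By \eqref{eq:blow}, $X^n$ is w.h.p.\ within $D_n$ of this set. Stability then gives $\sum_{j\text{ light}}Y_j\le3nd_2+o(n)$. Since $\sum_{j\text{ light}}Y_j\simeq\sum_{j\text{ light}}\pi_j$ and $u_j\le\pi_j$,
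\begin{equation}\label{eq:light}
\sum_{j\text{ light}}u_j\le4nd_2\qquad\text{w.h.p.}
\end{equation}

\smallskip
\noindent\textit{(ii.) The tilt.}
Set $\delta_j=\gamma(u_j)$ if $j$ is light and $\sum_{i\le j,\ i\text{ light}}u_i\le4nd_2$. Set $\delta_j=0$ otherwise. This is a function of $Y^{j-1}$, and \eqref{eq:tilt} holds with $w=4d_2\le24K/\lambda$. By \eqref{eq:light},
\begin{equation}\label{eq:cut}
\sum_{j\text{ light}}\E\delta_j\ge\sum_{j\text{ light}}\E\gamma(u_j)-o(n).
\end{equation}
The heavy coordinates come first and are not tilted, so $L_\zeta(Y)$ has conditional mean one given them. They are therefore independent of $\xi$.

\smallskip
\noindent\textit{(iii.) Two nearby source sequences.}
Let $\Gamma(\cdot|\zeta,z^n)$ be the conditional law of $X^n$ given $(\xi,Z^n)=(\zeta,z^n)$ in Lemma~\ref{lem:transport}. Take a uniform $\xi$ and an independent $\theta$-pair $(Z^n,\tilde Z^n)$. Given these, draw independently
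\[
X^+\sim\Gamma(\cdot|\xi,Z^n),\qquad X^-\sim\Gamma(\cdot|-\xi,\tilde Z^n),
\]
and put $Y^\pm=f_n(X^\pm)$. Both $(X^+,\xi,Z^n)$ and $(X^-,-\xi,\tilde Z^n)$ have the joint law constructed in Lemma~\ref{lem:transport}. Since $92\sqrt{24}+96<550$, w.h.p.
\[
\frac1nd_I(X^+,X^-)\le\frac{1100K}\lambda+\frac{d_1}4+o(1)\le0.99\,d_1+o(1).
\]
Stability now gives
\begin{equation}\label{eq:upper}
\E d_H(Y^+,Y^-)\le nd_2+o(n)=2mq+o(n).
\end{equation}

\smallskip
\noindent\textit{(iv.) Their codewords are far apart.}
For light $j$, the signs force a difference:
\[
\Pr[Y_j^+\ne Y_j^-]\ge\E\bigl[\xi_j(Y_j^+-Y_j^-)\bigr]=2\E\delta_j .
\]
For heavy $j$, fix $\xi$. The conditional probabilities of $Y_j^+=1$ given $Z^n$ and of $Y_j^-=1$ given $\tilde Z^n$ both have mean $b_j$, by the independence noted in step (ii.). From \eqref{eq:expand} and $\kappa\ln(1/b_j)\le1$,
\[
\Pr[Y_j^+\ne Y_j^-]\ge2b_j(1-b_j^\kappa)\ge\kappa b_j\ln\frac1{b_j}\ge\frac\kappa2h(b_j)\ge\frac2\lambda\E h(u_j)\ge2\E\gamma(u_j).
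\]
Sum over $j$, and use \eqref{eq:cut}, \eqref{eq:tangent} and $\sum_j\E h(u_j)=H(Y)$. This yields
\[
\E d_H(Y^+,Y^-)\ge2mq+\frac2\lambda\bigl(H(Y)-mh(q)\bigr)-o(n).
\]
Comparison with \eqref{eq:upper} gives $H(Y)\le mh(q)+o(n)$.
\end{proof}

\subsection{The threshold for stable quantization}

We return to bits. Below the threshold we use a low-density generator matrix code and a second-moment analysis of the kind in \cite{WM}.

\begin{proof}[Proof of Theorem~\ref{thm:lossy}]
If $d_1\ge1-2\Delta$, then $\Sigma(d_1)\ge I$ by \eqref{eq:binary}. Every $R<\Rb$ satisfies $RJ(q,q)\le\Psi(d_2,R)<I$, so (A) holds. By \eqref{eq:shannon}, $R$ is not achievable.

Now suppose $d_1+\epsilon<1-2\Delta$ for some $\epsilon>0$. For a large odd integer $k$, put
\[
\beta=8^{-1/\epsilon}/k,\qquad\Delta_k=\Delta-k^{-3},\qquad R=1-h(\Delta_k)=I+O(k^{-3}).
\]
Let $G:\{0,1\}^m\to\{0,1\}^n$ be a random linear map in which each output is the modulo-two sum of $k$ inputs, all chosen independently and uniformly. Then $G1^m=1^n$. An input of weight $tm$ produces i.i.d.\ output bits of mean $(1-(1-2t)^k)/2\le kt$. Call $G$ \emph{good} if it maps every word of weight at most $\beta m$ to a word of weight at most $\epsilon n$. By the union bound, $G$ fails to be good with probability at most $2^m2^n(k\beta)^{\epsilon n}\le2^{-n}$.

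\smallskip
\noindent\textit{(i.) Covering.}
Let $N$ count the words $y$ with $d_H(X^n,Gy)\le n\Delta_k$. Each $y$ is counted with probability $v=2^{-m+o(n)}$, so $\E N=2^{o(n)}$. If $d_H(y,y')=tm$, then $X^n\oplus Gy$ and $X^n\oplus Gy'$ form i.i.d.\ pairs of fair bits with absolute correlation $\rho=|1-2t|^k$. By two-function hypercontractivity on the cube \cite[Ch.~10]{OD}, both words are counted with probability at most $v^{2/(1+\rho)}$. Therefore
\[
\E N^2\le2^{m\eta+o(n)},\qquad\eta\triangleq\max_{0\le t\le1/2}\Bigl[h(t)-\frac{1-\rho}{1+\rho}\Bigr].
\]
If $(1-2t)^{k-2}\le\frac14$, then $h(t)\le1-\frac12(1-2t)^2\le1-2\rho\le\frac{1-\rho}{1+\rho}$. Otherwise $kt\le1$ (for $k\ge7$), and $\frac{1-\rho}{1+\rho}\ge\tanh(kt)\ge kt/2$. Hence
\[
0\le\eta\le\max_t\,[h(t)-kt/2]=\log(1+2^{-k/2}).
\]
The second-moment inequality gives $\Pr[N>0]\ge2^{-n\eta-o(n)}$, and so some good $G$ has $\Pr[N>0|G]\ge2^{-n\eta-o(n)}$. Fix this $G$.

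For large $k$ we have $\sqrt\eta<k^{-3}$. By \eqref{eq:blow}, $X^n$ is then w.h.p.\ within $n\Delta$ of some $Gy$. The words $y$ of weight at least $(1-\beta)m$ account for probability at most $2^{mh(\beta)-nI}$, which tends to zero for large $k$.

\smallskip
\noindent\textit{(ii.) Stability.}
Let $f_n(x^n)$ be a word $y$ of weight less than $(1-\beta)m$ with $d_H(x^n,Gy)\le n\Delta$. If there is none, use the default word $0^m$. The decoder outputs $Gy$, and its expected distortion is at most $\Delta+o(1)$.

Suppose that $y=f_n(x^n)$ and $\tilde y=f_n(\tilde x^n)$ are at distance at least $(1-\beta)m$. The weight restriction shows that neither is the default word. Since $G$ is good and $G1^m=1^n$, we have $d_H(Gy,G\tilde y)\ge(1-\epsilon)n$. Thus
\[
d_H(x^n,\tilde x^n)\ge(1-\epsilon-2\Delta)n>D_n
\]
for large $n$. The rate $R$ is therefore achievable with $d_2=(1-\beta/2)R$. Finally, $\beta$ is of order $1/k$, so for large $k$
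\[
\Psi(d_2,R)=R\,h\Bigl(\frac12-\frac\beta4\Bigr)\le\bigl(I+O(k^{-3})\bigr)\Bigl(1-\frac{\beta^2}8\Bigr)<I .
\]
Hence $R^*\le R<\Rb$ for this $d_2$.
\end{proof}

\section{Numerical evaluations}\label{sec:num}

The table concerns lossless coding of a fair coin, and its entries are rounded. The second column gives the value of $d_1$ above which \eqref{eq:explicit} holds. The last column gives the better of the two lower bounds of \cite{WG} at that value.

\begin{center}
\begin{tabular}{cccc}
\hline
$d_2$ & threshold for $d_1$ & exact rate above the threshold & bound of \cite{WG}\\
\hline
0.824 & 0.857 & 1.03 & 1.01\\
0.616 & 0.695 & 1.23 & 1.08\\
0.440 & 0.560 & 2.00 & 1.31\\
0.248 & 0.410 & 12.4 & 2.8\\
0.175 & 0.345 & 88 & 6.2\\
\hline
\end{tabular}
\end{center}

Numerically, \eqref{eq:explicit} covers roughly $80\%$ of the triangle $0<d_2<d_1\le1$. Outside that region Proposition~\ref{prop:iso} still applies. At $(d_1,d_2)=(0.2,0.19)$, one of the examples in \cite{WG}, it raises the lower bound for the fair coin from about $1.12$ to about $1.28$.

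For a Bernoulli$(p)$ source and any fixed $d_1$, Theorem~\ref{thm:rate} gives the lossless rate
\[
R^*=(1+o(1))\,\frac{d_2}{2e}\,2^{2h(p)/d_2}\qquad(d_2\to0).
\]
The clique bound of \cite{WG} has $h(d_1/2)$ in place of $h(p)$. For $d_1<2p$ it is therefore smaller than the true rate by a factor exponential in $1/d_2$.

\section{Future work}\label{sec:future}

For binary lossless coding, a strip below the diagonal $d_2=d_1$ remains open. We conjecture that $R^*=\Rb$ for all $d_2<d_1\le2p$. The constant $800$ has not been optimized, but we do not expect the present argument to reach the diagonal. For $d_2>d_1$, stable codes can profit from the geometry of the source, and the minimum lossless rate is not known in general.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:single}}

For $\tau\ge0$ and $v\in[0,\frac12]$, let
\[
F_\tau(v)\triangleq\max_{0\le t\le v}\,[\tau t-J(v,t)],
\]
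and let $g_\tau(v)$ be the maximizer. It is unique by strict convexity of $J(v,\cdot)$. It is continuous in $\tau$, equals $0$ at $\tau=0$, and tends to $v$ as $\tau\to\infty$. Jensen's inequality gives $\E U\ge u>\delta$, so some $\tau>0$ has $\E g_\tau(U)=\delta$.

We claim that $F_\tau(v)$ is a nondecreasing convex function of $h(v)$, a statement in the spirit of Mrs.\ Gerber's lemma \cite{WZ}. Given the claim,
\[
\tau\delta-\E J(U,g_\tau(U))=\E F_\tau(U)\ge F_\tau(u)\ge\tau\delta-J(u,\delta),
\]
and the lemma follows with $g=g_\tau$.

By continuity, it suffices to prove the claim for $0<v<\frac12$. The maximizer $t$ is then interior and satisfies $h'(v\pm t)=z\mp\tau$ for some $z$. The envelope theorem gives $F_\tau'(v)=z-h'(v)$. From $1-2a=\tanh(h'(a)/2)$ we obtain
\[
1-2v=\frac12\Bigl[\tanh\frac{z-\tau}2+\tanh\frac{z+\tau}2\Bigr]=\frac{\sinh z}{\cosh z+\cosh\tau}.
\]
Thus $z>0$ decreases as $v$ increases, and
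\[
h'(v)=r(z)\triangleq\ln\frac{e^z+\cosh\tau}{e^{-z}+\cosh\tau}.
\]
With $c=\ln\cosh\tau$, we have $r''(z)=\frac14\bigl[\operatorname{sech}^2\frac{z-c}2-\operatorname{sech}^2\frac{z+c}2\bigr]\ge0$ for $z\ge0$. Since $r(0)=0$, the ratio $r(z)/z$ is nondecreasing, and its limit at infinity is $1$. Consequently
\[
\frac{F_\tau'(v)}{h'(v)}=\frac z{r(z)}-1
\]
is nonnegative and nondecreasing in $v$. This proves the claim. \qed

\subsection*{Proof of Lemma~\ref{lem:source}}

Couple $\mu(\cdot|\mathcal A_n^+)$ and $\mu(\cdot|\mathcal A_n^-)$ one letter at a time. At step $i$, let $Q_i^\pm$ be the conditional laws of the next letters given their respective pasts, and use a coupling that attains $W(Q_i^+,Q_i^-)$. The chain rule and the separation of the two sets give
\[
\sum_i\E\KL(Q_i^\pm\|P_X)=-\ln\mu(\mathcal A_n^\pm),\qquad\sum_i\E W(Q_i^+,Q_i^-)>D_n .
\]
Also $\frac1n\sum_i\E Q_i^\pm\to P_X$, because $\mathcal A_n^\pm\subset\mathcal T_n$. Choose $i$ uniformly at random. Along a subsequence attaining the limit inferior, pass to a weak limit of the laws of $(Q_i^+,Q_i^-)$. The functions $\KL(\cdot\|P_X)$ and $W$ are continuous on compact domains. The limit is therefore feasible in the definition of $\Sigma(d_1)$, and its objective value equals the limit inferior. \qed

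\end{document}
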